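# Inference of Event-Recording Automata using Polynomially Many Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

A deterministic finite automaton can be inferred from polynomially many membership and equivalence queries. For time-deterministic event-recording automata (TDERAs), the published bounds are exponential both in the size $k$ of the alphabet and in the number of bits of the greatest constant $K$. We present an algorithm that infers any TDERA with $n$ locations and an $s$-bit description using $O(s)$ equivalence queries and $O(n^2s)$ membership queries, however long the counterexamples are. Its hypotheses have at most $(2k)^{k-1}n$ locations, a number independent of $K$. The number of queries stays polynomial if $K$ is unknown. The algorithm rests on a Myhill–Nerode theorem that determines the least number of locations for a timed language up to the factor $(2k)^{k-1}$. We also prove that $\Omega(s)$ queries are necessary, and that every algorithm with polynomially many queries must lose a factor $k^{\Omega(k)}$ in the number of locations.

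## 1 Introduction

Verification and test generation need a model of the system under study. When no model is at hand, one can try to obtain it by experiment. In the framework of Angluin [Ang87], an inference algorithm asks whether chosen words are accepted, and proposes automata which are either confirmed or refuted by a counterexample. Every query stands for an interaction with the system, so the number of queries is a basic measure of cost.

For timed systems, a natural class of models is that of event-recording automata [AFH99]. They have one clock for each symbol, which is reset whenever that symbol occurs. Grinchtein and Jonsson [GJ] infer such automata by means of timed decision trees, with the aim of avoiding the region graph. Their worst-case bounds are nevertheless larger than those obtained by inferring the region graph itself [GJL05].

In this paper, we remove the number of regions from the number of queries, and we remove $K$ from the number of locations. Let the target have $k$ symbols, $n$ locations, $m$ edges and constants at most $K$. It can be written down in
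$$s=O\big(m(k\log(K+2)+\log m)\big)$$
bits, whereas the usual bound on the number of regions is $R_K=k!\,2^k(2K+2)^k$. With $l$ denoting the length of the longest counterexample, the bounds compare as follows.

| | Equivalence queries | Membership queries | Locations of a hypothesis |
|---|---|---|---|
| [GJ, Thm. 7.3, Lemma 7.1] | $O\big((\frac{(k+2K+1)e}{k})^{k(l+1)}\big)$ | the same bound | $(n+1)^{R_K}$ |
| [GJL05] | $nR_K$ | $O(k^2n^2R_K^2\,lK)$ | $nR_K$ |
| Theorem 5.1 | $O(s)$ | $O(n^2s)$ | $(2k)^{k-1}n$ |

With two clocks, for instance, no hypothesis has more than $4n$ locations. A smallest automaton for the language can be computed at the end without further queries. Grinchtein and Jonsson ask for a class of two-clock automata in which a smallest automaton can be learned by polynomially many queries. By our result the full class has this property, for any number of clocks. We also dispense with their assumption that $K$ is known.

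Like the main theorem of [GJ], our theorems count queries. The computation between queries is expensive, since it forms a product of exponentially many automata. The queried words may be long, and a hypothesis may have $k(2K+2)^k$ edges per location. We claim no improvement in running time.

**Related Work** The region-based algorithm of [GJL05] is developed further in [GJL10]. Waga [Wag23] and Teng, Zhang and An [TZA24] treat general deterministic timed automata, with bounds that again contain the number of regions. Doveri, Ganty and Srivathsan [DGS26] give a Myhill–Nerode theorem and an inference algorithm for one clock. Majumdar, Mukherjee and Raskin [MMR24] learn event-recording automata with the least number of locations by computing separating automata over an alphabet of regions. We know of no polynomial query bound for their method. The algorithm of Lin et al. [LAD+11] is polynomial, but, as explained in [MMR24], its queries concern the syntax of one particular automaton and not its timed language.

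Our query strategy is a known one. The halving algorithm [Lit88, Ang88] proposes the majority vote of all remaining candidates. By itself it gives $O(s)$ equivalence queries, but the product automata that it proposes can have doubly exponentially many locations. Hegedűs [Heg95] and Hellerstein et al. [HPRW96] showed that large hypotheses can be avoided if every language without a small representation has a small *certificate* of this fact. Chase and Freitag [CF20] obtain such certificates for finite automata from the Myhill–Nerode theorem. Zhou [Zho24], whose work is closest to ours in method, does so for advice automata and nominal automata. Our main contribution is a certificate theorem for event-recording automata (Theorem 4.8), in which neither the number of words in a certificate nor the number of locations depends on $K$.

**Structure of Paper** Section 2 fixes notation, and Section 3 outlines the algorithm. Section 4 constructs automata with few locations. The algorithm and its analysis are in Section 5, and the lower bounds are in Section 6. Section 7 gives an example, and Section 8 lists what remains open.

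## 2 Preliminaries

Let $\Sigma$ be an alphabet of $k\ge 1$ symbols. A *timed word* is a sequence $(a_1,d_1)\cdots(a_l,d_l)$, where $a_i\in\Sigma$ and $d_i\in\mathbb R^{\ge0}$ is the delay before $a_i$. The empty word is $\lambda$.

Each symbol $a$ has a clock $x_a$, and a *valuation* $\gamma$ assigns a nonnegative real to each clock. The valuation $\gamma+d$ is obtained by adding $d$ to all clocks, and $\gamma[x_a\to0]$ by resetting $x_a$. The valuation $\nu(u)$ after a timed word $u$ is given by
$$\nu(\lambda)=0,\qquad \nu(u(a,d))=(\nu(u)+d)[x_a\to 0].$$
We say that the last pair of $u(a,d)$ is *read at* $\nu(u)+d$. A *guard* is a conjunction of constraints $x\bowtie c$, with $c\in\mathbb N$ and ${\bowtie}\in\{<,\le,\ge,>\}$.

**Definition 2.1** *A* TDERA *consists of a finite set of locations, a start location, a set of accepting locations, and a finite set of edges, each labeled by a symbol and a guard. For every location $q$, symbol $a$ and valuation $\gamma$, exactly one $a$-edge leaving $q$ has a guard satisfied by $\gamma$. This edge is taken when $a$ is read at $\gamma$. The TDERA is $K$-*bounded *if no constant in it exceeds $K$.* □

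We regard a timed language as a mapping from timed words to $\{+,-\}$, where $+$ means acceptance.

The *size* of a TDERA is the length of its binary encoding. For each edge, the encoding lists the end points, the symbol, and at most two bounds per clock. A $K$-bounded TDERA with $m$ edges has size $O(m(k\log(K+2)+\log m))$. There are fewer than $2^{B+1}$ TDERAs of size at most $B$. Each of them has at most $B$ locations and is $2^B$-bounded. Logarithms are to base 2.

The following notions are relative to a given $K\in\mathbb N$. A *simple guard* chooses for every clock $x$ one of the constraints $x=c$ with $0\le c\le K$, or $c<x<c+1$ with $0\le c<K$, or $x>K$. We write $\langle\gamma\rangle$ for the unique simple guard satisfied by $\gamma$.

If a timed word $z$ is started from the valuation $\gamma$, and its symbols $a_1,\dots,a_l$ are then read at $\gamma_1,\dots,\gamma_l$, its *trace* is
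$$tr(\gamma,z)=(a_1,\langle\gamma_1\rangle)\cdots(a_l,\langle\gamma_l\rangle).$$
The location that a $K$-bounded TDERA reaches on $uz$ is determined by the location that it reaches on $u$ and by $tr(\nu(u),z)$.

Write $\gamma\sim\gamma'$ if $\langle\gamma\rangle=\langle\gamma'\rangle$ and, for all clocks $x,y$ whose values are at most $K$,
$$fract(\gamma(x))<fract(\gamma(y))\iff fract(\gamma'(x))<fract(\gamma'(y)).$$
The classes of $\sim$ are the *regions*, and $[\gamma]$ is the region of $\gamma$. We use the following standard facts.

**Lemma 2.2 ([AD94])** *There are at most $R_K$ regions. If $\gamma\sim\gamma'$, then $\gamma[x\to0]\sim\gamma'[x\to0]$ for every clock $x$, and for every $d\ge0$ there is a $d'\ge0$ with $\gamma+d\sim\gamma'+d'$.*

Throughout the paper, $T_k=(2k)^{k-1}$.

## 3 Overview of the Inference Algorithm

A *Learner*, who knows $\Sigma$, questions a *Teacher* about the language of a TDERA $\mathcal A$.

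- In a *membership query*, the Learner presents a timed word and is told whether $\mathcal A$ accepts it.
- In an *equivalence query*, the Learner presents a TDERA $\mathcal H$, the *hypothesis*. The answer is *yes* if $\mathcal H$ and $\mathcal A$ have the same language. Otherwise it is an arbitrary timed word on which they differ.

The words exchanged have rational delays. The Learner has inferred $\mathcal A$ when it receives *yes*.

Our Learner keeps the set $V$ of all automata, up to some size, that agree with the answers so far. Let $F$ be the language defined by their majority vote. Any answer that contradicts $F$ eliminates at least half of $V$. The Learner could force such an answer by proposing $F$, but $F$ may need far more locations than any member of $V$.

We show that in this case membership queries can be used instead. If $F$ needs more than $T_kn$ locations, then there are at most $n(n+1)$ timed words on which no $n$-location automaton agrees with $F$.

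Such a set of words exists when $n+1$ prefixes lead to one region and have pairwise different futures. If no region has this many futures, we can build an automaton whose locations consist of a region and the number of a future. However, that automaton has up to $nR_K$ locations. Two ideas allow us to drop the region from the location.

1. The next simple guard reveals the integer parts of the clocks anyway. A few parities then suffice to recover the region in which the next symbol is read.
2. The earlier region cannot always be recovered, since clocks may have passed $K$ in the meantime. We therefore number the futures of all regions coherently, so that a number keeps its meaning while time passes. This costs nothing, because the passage of time arranges the regions in a tree.

## 4 Constructing Automata with Few Locations

In this section, we fix $K$ and a timed language $F$ that is accepted by some $K$-bounded TDERA.

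### 4.1 Types and the Tree of Regions

We first define the information about clocks that a location will store.

**Definition 4.1** *For a valuation $\gamma$, let $\hat\gamma$ be obtained by replacing all values greater than $K$ by $0$. The* type *$\tau(\gamma)$ is the matrix with entries $\lfloor\hat\gamma(x)-\hat\gamma(y)\rfloor \bmod 2$, indexed by ordered pairs of clocks $x,y$.* □

**Lemma 4.2**

*(a) If $\gamma\sim\gamma'$, then $\tau(\gamma)=\tau(\gamma')$.*

*(b) If $\tau(\gamma)=\tau(\gamma')$ and $\langle\gamma+d\rangle=\langle\gamma'+d'\rangle$, where $d,d'\ge0$, then $\gamma+d\sim\gamma'+d'$.*

*(c) There are at most $T_k$ types.*

**Proof.** For reals $p,q$, let $\chi(p,q)$ be $1$ if $fract(p)<fract(q)$, and $0$ otherwise. Then
$$\lfloor p-q\rfloor=\lfloor p\rfloor-\lfloor q\rfloor-\chi(p,q).\tag{1}$$

(a) The valuations $\hat\gamma$ and $\hat\gamma'$ arise by resetting the same clocks, so $\hat\gamma\sim\hat\gamma'$. All their values are at most $K$. Hence they have the same integer parts and the same order of fractional parts, and (1) applies.

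(b) Put $\delta=\gamma+d$ and $\delta'=\gamma'+d'$. Let $x,y$ be clocks whose values in $\delta$ are at most $K$. Their values in $\delta'$, $\gamma$ and $\gamma'$ are then also at most $K$. Since $\delta(x)-\delta(y)=\hat\gamma(x)-\hat\gamma(y)$, equation (1) gives
$$\chi(\delta(x),\delta(y))=\lfloor\delta(x)\rfloor-\lfloor\delta(y)\rfloor-\lfloor\hat\gamma(x)-\hat\gamma(y)\rfloor,$$
and likewise for $\delta'$ and $\gamma'$. By assumption, the two right-hand sides have the same parity. The left-hand sides lie in $\{0,1\}$, so they are equal.

(c) Fix a clock $x_0$, and put $p_x=\hat\gamma(x)-\hat\gamma(x_0)$. Let the rank of $x$ be the number of clocks $y$ with $fract(p_y)<fract(p_x)$. By (1), the type is determined by the ranks and by the parities of the integers $\lfloor p_x\rfloor$. Both are $0$ for $x_0$, and there are at most $2k$ possibilities for each other clock. □

**Example 4.3** Let $\Sigma=\{a,b\}$ and $K\ge3$, and write valuations as pairs $(x_a,x_b)$. After a delay of $0.5$, the valuations $(0,0.7)$ and $(0,1.3)$ satisfy the same simple guard but lie in different regions. Their types tell them apart. The valuations $(0,0.7)$ and $(0,2.7)$ have the same type. This does no harm, since the next simple guard tells them apart as long as $x_b\le K$. □

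For regions $r,r'$, write $r\preceq r'$ if $\gamma+d\in r'$ for some $\gamma\in r$ and $d\ge0$. Let $r_\infty$ be the region in which all clocks exceed $K$. For $\gamma\in r$, let
$$D_r=\{tr(\gamma,z): z\text{ is a timed word}\}.$$
By Lemma 2.2 and induction on the length of $z$, this set does not depend on the choice of $\gamma$.

**Lemma 4.4** *The regions form a tree with root $r_\infty$, in which $r\preceq r'$ holds iff $r'$ is $r$ or an ancestor of $r$. If $r\preceq r'$, then $D_{r'}\subseteq D_r$.*

**Proof.** By Lemma 2.2, for any fixed $\gamma\in r$ the regions $r'\succeq r$ are exactly those of the form $[\gamma+d]$. Hence $\preceq$ is reflexive and transitive, any two regions above $r$ are comparable, and $r\preceq r_\infty$.

For antisymmetry, suppose $r\preceq r'\preceq r$. Choose $\gamma\in r$ and $d,d'\ge0$ with $\gamma+d\in r'$ and $\gamma+d+d'\in r$. Simple guards are convex, so $\langle\gamma+d\rangle=\langle\gamma\rangle$. Lemma 4.2(b) now gives $r=r'$. Thus $\preceq$ is a finite partial order with a greatest element, in which the elements above any given one form a chain. Such an order is a tree.

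Finally, a nonempty trace from $\gamma+d$ is obtained from $\gamma$ by increasing the first delay by $d$. The empty trace belongs to every $D_r$. □

### 4.2 Residuals and Incompatible Words

The *residual* of a timed word $u$ is the mapping $\beta_u:D_{[\nu(u)]}\to\{+,-\}$ given by
$$\beta_u(tr(\nu(u),z))=F(uz).$$
It is well defined because a $K$-bounded TDERA accepts $F$. It is determined by $[\nu(u)]$ and by the location which that TDERA reaches on $u$, so there are finitely many residuals.

The next notion is that of [GJ, Definition 6.14], applied to timed words instead of nodes of a tree.

**Definition 4.5** *A* separating pair *for timed words $u$ and $v$ is a pair of timed words $uz$, $vz'$ such that $tr(\nu(u),z)=tr(\nu(v),z')$ and $F(uz)\ne F(vz')$. If one exists, $u$ and $v$ are* incompatible. □

Equivalently, $\beta_u$ and $\beta_v$ differ on a trace on which both are defined.

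**Lemma 4.6** *A $K$-bounded TDERA that agrees with $F$ on both words of a separating pair for $u$ and $v$ reaches different locations on $u$ and $v$.*

**Proof.** Otherwise it reaches the same location on $uz$ and $vz'$, because the two traces are equal. □

### 4.3 Labeling Timed Words

We now number the residuals coherently. Every label that we use is paid for by one member of a set of pairwise incompatible words.

**Lemma 4.7** *There are a number $\omega\ge1$, pairwise incompatible timed words $u_1,\dots,u_\omega$, and a mapping $\ell$ from timed words to $\{1,\dots,\omega\}$ such that for all $u,v$:*

*(L1) if $\nu(u)\sim\nu(v)$ and $\beta_u=\beta_v$, then $\ell(u)=\ell(v)$;*

*(L2) if $\ell(u)=\ell(v)$, then $\beta_u$ and $\beta_v$ agree on $D_r$ for every region $r$ with $[\nu(u)]\preceq r$ and $[\nu(v)]\preceq r$.*

**Proof.** Call a nonempty set $U$ of timed words *good*, with *value* $\omega$, if it contains $\omega$ pairwise incompatible words and has a mapping to $\{1,\dots,\omega\}$ that satisfies (L1) and (L2) for all $u,v\in U$. We must show that the set of all timed words is good.

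Consider finitely many disjoint good sets, such that words in different sets never have both the same region and the same residual. Their union is good in each of the following two cases. (These are the two rules by which cographs are colored [CLS81].)

- *Sum rule.* Any two words from different sets are incompatible. We give the sets disjoint ranges of labels and unite their families of incompatible words. The values add up.
- *Maximum rule.* Any two words from different sets satisfy the conclusion of (L2). We keep all labels and take the largest of the families of incompatible words. The value is the maximum of the values.

For a region $r$ and a mapping $b:D_r\to\{+,-\}$, let
$$U(r,b)=\{u:\ [\nu(u)]\preceq r\text{ and }\beta_u|_{D_r}=b\}.$$
Only finitely many of these sets are nonempty. Membership in them, and in the subsets used below, depends only on the region and the residual of a word. The side condition of the two rules is therefore always met.

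We show that every nonempty $U(r,b)$ is good, by induction from the leaves of the tree of regions. Divide $U(r,b)$ into the part $U_0$ where $[\nu(u)]=r$ and, for each child $r'$ of $r$, the part $U_{r'}$ where $[\nu(u)]\preceq r'$. Empty parts are ignored.

All words in $U_0$ have the residual $b$, so $U_0$ is good with value $1$.

The part $U_{r'}$ is the disjoint union of the nonempty sets $U(r',b')$ with $b'|_{D_r}=b$. These are good by induction. Words from two different such sets have residuals that are defined on all of $D_{r'}$ and differ there, so they are incompatible. By the sum rule, $U_{r'}$ is good.

Now let $u,v$ lie in different parts. The least common ancestor of their regions is $r$. Every region $r''$ above both of them thus satisfies $r\preceq r''$, and so $D_{r''}\subseteq D_r$. On $D_r$ both residuals equal $b$. By the maximum rule, $U(r,b)$ is good.

Finally, the nonempty sets $U(r_\infty,b)$ partition the set of all timed words, and words from different ones are incompatible. One more use of the sum rule completes the proof. □

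### 4.4 Constructing the Automaton

**Theorem 4.8** *Let $F$ be accepted by a $K$-bounded TDERA $\mathcal B$. Then, for some $\omega$, there are pairwise incompatible timed words $u_1,\dots,u_\omega$ and a $K$-bounded TDERA $\mathcal H$ for $F$ with at most $T_k\,\omega$ locations. The automaton, the words, and a separating pair for any two of the words can be computed in time polynomial in $R_K$ and the size of $\mathcal B$.*

**Proof.** Take the words and the mapping $\ell$ from Lemma 4.7, and put
$$h(u)=(\tau(\nu(u)),\ell(u)).$$
The locations of $\mathcal H$ are the values of $h$. By Lemma 4.2(c) there are at most $T_k\omega$ of them. The start location is $h(\lambda)$. The location $h(u)$ is accepting iff $F(u)=+$. This is well defined by (L2), applied to $r_\infty$ and the empty trace.

For each location $q$, symbol $a$ and simple guard $g$ there is one edge. If there are $u,d$ with $h(u)=q$ and $\langle\nu(u)+d\rangle=g$, the edge leads to $h(u(a,d))$. Otherwise it leads to $q$.

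We check that the choice of $u,d$ is irrelevant. Let $v,e$ be another choice, and put $u'=u(a,d)$ and $v'=v(a,e)$. By Lemma 4.2(b), the valuations $\nu(u)+d$ and $\nu(v)+e$ lie in one region $r$. Hence $\nu(u')$ and $\nu(v')$ lie in one region $r'$, and by Lemma 4.2(a) they have the same type.

Let $\theta\in D_{r'}$. Then $(a,g)\theta\in D_r$, as we see by reading $a$ without delay from $\nu(u)+d$. Since $\ell(u)=\ell(v)$, property (L2) yields
$$\beta_{u'}(\theta)=\beta_u((a,g)\theta)=\beta_v((a,g)\theta)=\beta_{v'}(\theta).$$
By (L1), $\ell(u')=\ell(v')$, and so $h(u')=h(v')$.

By induction on its length, every timed word $u$ leads $\mathcal H$ to $h(u)$. Hence $\mathcal H$ accepts $F$.

For the computation, form the partial deterministic finite automaton whose states are pairs $(q,r)$ of a location of $\mathcal B$ and a region. From $(q,r)$ there is a transition on $(a,g)$ if some $r'\succeq r$ satisfies the simple guard $g$. By Lemma 4.2 this $r'$ is unique. The transition leads to $(q',r'[x_a\to0])$, where $q'$ is the successor of $q$ in $\mathcal B$ on $(a,g)$.

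If $u$ leads $\mathcal B$ to $q$ and $[\nu(u)]\preceq r$, then the paths from $(q,r)$ are labeled by exactly the traces in $D_r$, and their end points give $\beta_u|_{D_r}$. Moreover, $h(u)$ depends only on $(q,[\nu(u)])$. The induction of Lemma 4.7 and the construction of $\mathcal H$ can therefore be carried out on the reachable pairs, using reachability and equivalence tests in this finite automaton. The resulting paths are turned into timed words with rational delays by solving their difference constraints. □

By Lemma 4.6, every $K$-bounded TDERA for $F$ has at least $\omega$ locations. The least possible number of locations thus lies between $\omega$ and $T_k\omega$.

**Example 4.9** Let $\Sigma=\{a,b\}$, and let $F$ accept the nonempty words whose last symbol is read with $x_b\le K$. The words $(a,0),\dots,(a,K)$ already lead to $K+1$ different regions. However, the value of a residual on a nonempty trace depends only on the last guard of the trace. Each nonempty set $U(r,b)$ therefore gets a single label. We obtain $\omega=2$ and at most eight locations, for every $K$. □

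## 5 The Overall Algorithm

The Learner is shown in Algorithm 1. It needs no bound on the size or the number of locations of $\mathcal A$, and the bound $K$ is optional. An iteration of the outer loop is a *phase*, and an iteration of the inner loop is a *round*.

**Algorithm 1** Inference of a TDERA

```
 1  for B = 1, 2, 4, 8, ...
 2     let K_B be K if K is given, and 2^B otherwise
 3     let V be the set of K_B-bounded TDERAs of size at most B
          that agree with all answers received so far
 4     while V is not empty
 5        let F accept the words accepted by at least half of V
 6        apply Theorem 4.8 to F and K_B, obtaining H and u_1, ..., u_ω
 7        list the words of one separating pair for each u_i, u_j
             with i < j, in order of increasing j
 8        for each word w in the list
 9           ask a membership query for w
10           remove from V the automata that contradict the answer
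11           if the answer is not F(w), or V is empty, end this round
12        ask an equivalence query for H
13        if the answer is yes, return H
14        remove from V the automata that are wrong on the counterexample
```

The language $F$ in line 5 is accepted by the product of the automata in $V$. This product is a $K_B$-bounded TDERA, so line 6 can be carried out. Lines 7–11 check that the target really needs $\omega$ locations before $\mathcal H$ is proposed.

### 5.1 Termination and Query Complexity

**Theorem 5.1** *Let $\mathcal A$ be a $K$-bounded TDERA over $k$ symbols, with $n$ locations and size $s$.*

*(a) If $K$ is given, Algorithm 1 infers $\mathcal A$ with $O(s)$ equivalence queries and $O(n^2s)$ membership queries. Every hypothesis is $K$-bounded and has at most $(2k)^{k-1}n$ locations.*

*(b) If $K$ is not given, the same bounds on queries and locations hold with $\max\{n,\log(K+1)\}$ in place of $n$. The constants of the hypotheses have $O(s)$ bits.*

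*The implied constants are absolute.*

**Proof.** We first count rounds. A round that does not return either empties $V$ or produces a word on which $\mathcal A$ differs from $F$. For a counterexample in line 14, this holds because $\mathcal H$ accepts $F$. At least half of the automata that were in $V$ at the start of the round agree with $F$ on that word, and they are removed. Since initially $|V|<2^{B+1}$, phase $B$ has at most $B+1$ rounds.

If a phase with $B\ge s$ is reached, then $\mathcal A$ belongs to $V$ and is never removed. That phase can end only in line 13. Hence the algorithm terminates, every phase has $B<2s$, and there are $O(s)$ rounds in all. Each round asks at most one equivalence query.

Now consider a round with $K_B\ge K$, so that $\mathcal A$ is $K_B$-bounded. The separating pairs for $u_1,\dots,u_j$ occupy the first $j(j-1)$ entries of the list. If $\omega>n$, then by Lemma 4.6 the automaton $\mathcal A$ differs from $F$ on one of the first $n(n+1)$ entries, and the round ends there at the latest. If $\omega\le n$, the entire list is shorter than that. So the round asks at most $n(n+1)$ membership queries. It reaches line 12 only if $\omega\le n$, in which case $\mathcal H$ has at most $T_kn$ locations. This proves (a).

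For (b), it remains to consider a round with $K_B=2^B<K$. Every member of $V$ is $K_B$-bounded and has at most $B$ locations. Suppose that $\omega>B$. If the first $B(B+1)$ answers agree with $F$, then they empty $V$, by Lemma 4.6. So the round asks at most $B(B+1)$ membership queries, and reaches line 12 only if $\omega\le B$. Here $B<\log(K+1)$. Finally, $K_B<2^{2s}$ in every phase. □

**Corollary 5.2** *With the same queries, the Learner can output a TDERA of least size for the language of $\mathcal A$. If $K$ is given, it can also output a $K$-bounded TDERA with the least number of locations.*

**Proof.** Equivalence of two TDERAs is decidable by a search in their product with the regions. After receiving *yes*, the Learner enumerates TDERAs by increasing size and outputs the first that is equivalent to $\mathcal H$. For the second claim it enumerates $K$-bounded TDERAs with simple guards by increasing number of locations. There are finitely many for each number, and splitting guards into simple guards adds no locations. □

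### 5.2 Saving Membership Queries

If a bound on the number of locations is known, or if somewhat larger hypotheses are acceptable, fewer membership queries suffice.

**Theorem 5.3** *Let $\mathcal A$ be as in Theorem 5.1.*

*(a) Given $K$ and a number $N\ge n$, the Learner can infer $\mathcal A$ with $O(Ns)$ queries and hypotheses of fewer than $2NT_k$ locations.*

*(b) Given only $\Sigma$, it can infer $\mathcal A$ with $O(s^2)$ queries and hypotheses of fewer than $4sT_k$ locations.*

*In both cases $O(s)$ of the queries are equivalence queries.*

**Proof.** (a) In line 3, admit only automata with at most $N$ locations. Call a timed word *contested* if at least $|V|/(4N)$ members of $V$ differ from $F$ on it. Whether such a word exists is decided by a search in the product of $V$ with the regions.

Replace lines 7–11 by the following step. If there is a contested word, ask a membership query for it, update $V$, and end the round. Either answer removes at least $|V|/(4N)$ automata, so phase $B$ asks $O(NB)$ membership queries. As before, it asks at most $B+1$ equivalence queries, and every phase has $B<2s$.

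It remains to show that $\omega<2N$ when no word is contested. Suppose $\omega\ge2N$, and list the separating pairs for $u_1,\dots,u_{2N}$. Counted with repetitions, the list has fewer than $4N^2$ entries. Each member of $V$ maps these $2N$ words to at most $N$ locations, so at least $N$ pairs of them reach a common location. By Lemma 4.6, that member differs from $F$ on at least $N$ entries. By averaging, some entry is contested.

(b) Use the same procedure with $N=B$ and $K_B=2^B$ in phase $B$. A phase with $B\ge s$ again has $\mathcal A\in V$, so $B<2s$ throughout. □

## 6 Lower Bounds

We first note that the linear dependence on $s$ cannot be improved. The proof is the usual adversary argument for binary search.

**Proposition 6.1** *Let $p,b\ge1$ and $p\le2^b$. There is a family of TDERAs with one symbol, three locations and size $O(pb)$, on which every Learner needs at least $pb$ queries in the worst case, whatever hypotheses it uses.*

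**Proof.** For $0\le i<p$, choose an integer $c_i$ with $i2^b\le c_i<(i+1)2^b$. The target accepts exactly the words $(a,d)$ such that $i2^b\le d\le c_i$ for some $i$. This takes three locations and $O(p)$ edges, with constants of $O(b)$ bits.

The Teacher keeps for each $c_i$ an interval of $2^{b_i}$ candidates, starting with $b_i=b$. The answer to a membership query depends on at most one $c_i$, and is monotone in it. If the answer is not yet determined, it is constant on one half of the interval, and the Teacher keeps that half.

On an equivalence query, the Teacher picks an $i$ with $b_i>0$ and returns $(a,d)$, where $d$ is the least candidate in the upper half. It keeps the half that contradicts the hypothesis on this word.

Each query lowers $\sum_i b_i$ by at most one, and the Teacher never answers *yes* while the sum is positive. □

Next we show that the factor $T_k=k^{O(k)}$ cannot be replaced by $k^{o(k)}$. The clocks can store a permutation in the order of their fractional parts, and guards can force the input to repeat it. We combine this with Angluin's method of approximate fingerprints [Ang90], and with the standard contrast between deterministic and randomized protocols for equality [KN97].

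**Theorem 6.2** *Let $k\ge4$, $h=\lfloor k/2\rfloor$ and $2\le t\le k$. There is a family of $1$-bounded TDERAs over $k$ symbols, each with at most $k^2t+2$ locations and of size $O(k^6)$, with the following property. For every Learner there are a target in the family and a Teacher such that the Learner asks more than $h^t$ queries or proposes a hypothesis with at least $(h!)^{1/(2t)}$ locations. The hypotheses may use arbitrarily large constants.*

**Proof.** Choose $2h$ distinct symbols $\Gamma=\{a_1,\dots,a_h,b_1,\dots,b_h\}\subseteq\Sigma$. For $c\in\Gamma$, let $g_c$ be the guard
$$x_c=1\ \wedge\bigwedge_{e\in\Gamma\setminus\{c\}}x_e<1 .$$
Call a timed word *periodic* if

- it consists of $2t$ blocks of length $h$, alternately over the $a_i$ and over the $b_i$, beginning with the $a_i$,
- its first symbol is read with $x_{a_1}>1$, and
- each symbol $c$ after position $2h$ is read at a valuation satisfying $g_c$.

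In a periodic word, all clocks of $\Gamma$ are at most $1$ at position $2h+1$, whereas a clock that has never been reset exceeds $1$. So each symbol of $\Gamma$ occurs exactly once in the first $2h$ positions. If the $2h$ symbols before some position are distinct, then the earliest of them has a largest clock value in $\Gamma$. Since $g_c$ requires $x_c$ to be strictly largest, that symbol is the one read next. By induction, the sequence of symbols is
$$\big(a_{\pi(1)}\cdots a_{\pi(h)}\,b_{\sigma(1)}\cdots b_{\sigma(h)}\big)^t$$
for permutations $\pi,\sigma$ of $\{1,\dots,h\}$. Conversely, for all $\pi,\sigma$ we get a periodic word $W(\pi,\sigma)$ by placing the $p$-th symbol of this sequence at time $1+p/(2h)$. Let $F$ accept exactly the periodic words with $\pi=\sigma$.

*The targets.* Choose a prime $P$ with $h<P\le2h$. For $\rho\in\mathbb Z_P^{t\times h}$, let $\mathcal A_\rho$ accept the periodic words such that
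$$\sum_{i=1}^h\rho_{j,i}\,(\pi(i)-\sigma(i))\equiv0\pmod P\qquad\text{for }j=1,\dots,t.$$
The automaton checks periodicity with its guards, and evaluates the $j$-th sum while reading the $j$-th pair of blocks. It stores a position and a residue, and also has an accepting location and a rejecting sink. This gives at most $2htP+2\le k^2t+2$ locations. The complement of $g_c$ is a disjoint union of $O(k)$ guards. Hence there are $O(k^4t)$ edges, and the size is $O(k^6)$.

The automaton $\mathcal A_\rho$ can differ from $F$ only on a periodic word with $\pi\ne\sigma$. For such a word and uniformly random $\rho$, the $t$ sums are independent and uniform in $\mathbb Z_P$. So, on any fixed timed word, $\mathcal A_\rho$ differs from $F$ for at most a fraction $P^{-t}$ of all $\rho$.

*Small hypotheses do not accept $F$.* Let $\mathcal H$ have $S$ locations, where $S^{2t}<h!$. Consider the valuation at which position $p$ of $W(\pi,\sigma)$ is read. A clock that has never been reset has the value $1+p/(2h)$. If $p>2h$, the clock of the current symbol has the value $1$. Every other clock lies strictly between $0$ and $1$.

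Guards compare single clocks with integers. Hence the effect of the $j$-th $a$-block on the locations of $\mathcal H$ depends only on $j$ and $\pi$, and that of the $j$-th $b$-block only on $j$ and $\sigma$.

Since $S^{2t}<h!$, there are $\pi\ne\sigma$ such that the runs on $W(\pi,\pi)$ and $W(\sigma,\sigma)$ are in the same location after each of the $2t$ blocks. By induction over the blocks, the run on $W(\pi,\sigma)$ visits these locations too. So $\mathcal H$ treats $W(\pi,\pi)$ and $W(\pi,\sigma)$ alike, and differs from $F$ on one of them.

*The Teacher.* The Teacher answers membership queries according to $F$. It answers a hypothesis with $S^{2t}<h!$ by a word on which that hypothesis differs from $F$. It continues until it has given $h^t$ answers or receives a larger hypothesis. Each answer is valid for all but a fraction $P^{-t}$ of the parameters $\rho$. Since $h^tP^{-t}<1$, all the answers are valid for some $\mathcal A_\rho$, and none of them is *yes*. □

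**Corollary 6.3** *For every integer $c\ge1$ there is an $\varepsilon>0$ such that the following holds for all sufficiently large $k$. Suppose that a Learner infers every $1$-bounded TDERA over $k$ symbols with at most $s^c$ queries, where $s$ is the size of the target. Then, on some target with $n$ locations, it proposes a hypothesis with at least $k^{\varepsilon k}n$ locations.*

**Proof.** Take $t=7c$ in Theorem 6.2. The targets have $s^c=O(k^{6c})$, which is less than $h^t$ for large $k$. So some hypothesis has at least $(h!)^{1/(14c)}=k^{\Omega(k/c)}$ locations, whereas $n\le7ck^2+2$. □

## 7 Example

We illustrate a round of Algorithm 1 in which membership queries replace a large hypothesis. Let $\Sigma=\{a\}$ and $K=2$, and put $I_1=[0,1)$, $I_2=[1,2)$ and $I_3=[2,\infty)$. Let $\mathcal A_i$ be the two-location automaton that accepts a word iff one of its delays lies in $I_i$. Suppose, for illustration, that $V=\{\mathcal A_1,\mathcal A_2,\mathcal A_3\}$ and that the target is $\mathcal A_1$.

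The majority language $F$ accepts the words with delays in at least two of the intervals. It needs five locations, as shown by the pairwise incompatible words
$$u_1=\lambda,\quad u_2=(a,0),\quad u_3=(a,1),\quad u_4=(a,2),\quad u_5=(a,0)(a,1).$$

The words $(a,1)$ and $(a,0)(a,1)$ form a separating pair for $u_1,u_2$. The Teacher rejects the first and accepts the second, as $F$ predicts.

The words $(a,0)$ and $(a,1)(a,0)$ form a separating pair for $u_1,u_3$. The Teacher accepts $(a,0)$, which contradicts $F$. This removes $\mathcal A_2$ and $\mathcal A_3$ if they are still present, and ends the round.

In the next round $F$ is the language of $\mathcal A_1$ and $\omega=2$. Two membership queries confirm the only separating pair on the list, and the equivalence query succeeds. The five-location automaton is never proposed.

## 8 Conclusion

We have shown that event-recording automata can be inferred with a number of queries that is polynomial in their binary size, using hypotheses whose number of locations exceeds that of the target by a factor depending only on the alphabet. Among Learners with polynomially many queries, the best possible factor is $k^{\Theta(k)}$.

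The constant in this exponent remains open, and in our lower bound it deteriorates with the degree of the polynomial. We also do not know whether the factor $4$ for two clocks can be lowered to $1$. Finally, the construction of Theorem 4.8 is polynomial in the region graph and does not depend on the majority vote. It can therefore be applied to the output of any region-based inference algorithm, where it yields an automaton within a factor $T_k$ of the least number of locations.
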